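# Maximum Likelihood and Bayes Estimation in Singular Learning Machines: A Sharp Inequality for Generalization and Training Errors

Claude

*Autonomous unpublished manuscript*

Key Words: Singular learning machines, resolution of singularities, maximum likelihood, Bayes estimation, minimax error, optimal transport

## Abstract

In singular learning machines, the Bayes generalization error at a fixed true distribution can be smaller than the maximum likelihood error by any factor. Watanabe (2005) asked how the two methods are related and how efficient sets of estimators can be built. We answer both questions for analytic machines with compact parameter sets. First, the smallest worst-case generalization error among all learning methods is $\kappa/n+o(1/n)$, and Bayes mixtures of boundedly many estimators come arbitrarily close to the coefficient $\kappa$. Second, every estimator with generalization error $E_g=O(1/n)$ and training error $E_t$ satisfies $|E_g-E_t|\le4\sqrt{\kappa E_g/n}+o(1/n)$. Hence the maximum likelihood coefficient is at most $4\kappa$ at every fixed true distribution, and at most $16\kappa$ uniformly. Third, both constants are the best possible. The main tool is a sharp bound on the correlation between a random vector and gaussian noise by the area under a Bayes learning curve.

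## 1 Introduction

For a regular model with $d$ parameters, the maximum likelihood method and Bayes estimation both have asymptotic generalization error $d/(2n)$, and no method is uniformly better (Hájek, 1972). Neural networks, normal mixtures and Boltzmann machines fall outside this theory, because their Fisher information matrices degenerate.

Resolution of singularities gives both errors at each fixed true distribution. The Bayes error is $\lambda/n$, where $\lambda$ is a birational invariant (Watanabe, 2001). The generalization and training errors of maximum likelihood are $\mu/n$ and $-\mu/n$, where $\mu$ is determined by the maximum of a gaussian process (Watanabe, 2005). Often $\lambda$ is much smaller than $\mu$, and this is taken as evidence against maximum likelihood. Section 7.1 of Watanabe (2005) poses two problems: to find the relation between the two methods, and to construct efficient sets of estimators.

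A comparison at one true distribution cannot settle these problems, since a method may gain there and lose nearby. True distributions at distance $1/\sqrt n$ from a singularity were studied for a particular machine by Watanabe and Amari (2003). In this paper we treat general analytic machines and arbitrary sequences of true distributions. We determine the optimal coefficient $\kappa$, which replaces $d/2$, and we find the largest factor by which any method can improve uniformly on maximum likelihood. This factor depends on neither the dimension nor the singularities. It is 16 for the worst-case error, and the symmetry of the two errors lowers it to 4 for the coefficient $\mu$.

Several lines of earlier work are close to ours. Metric entropy bounds both the minimax error and the maximum likelihood error, and so compares them in order of magnitude (Le Cam, 1973; Birgé, 1983; Birgé & Massart, 1993). It does not give exact coefficients. For general constraint sets, even the orders can differ (Chatterjee, 2014). Yang and Wu (2026) identify an exact global minimax constant with the largest local one for a class of nearly nonidentified models, under uniform efficiency and recovery conditions. Our Theorem 1 is a result of this kind for general analytic singularities.

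Our gaussian inequality belongs to the theory of majorizing measures (Talagrand, 1987). Information-theoretic forms of chaining were given by Asadi, Abbe and Verdú (2018) and Liu (2025). Zadik (2026) used the area under the Bayes error curve to prove the lower bound of that theory. We need the upper bound with the exact constant 1. To our knowledge this is new, and we prove it by optimal transport.

Section 2 defines the errors, and Section 3 states the main theorems. Sections 4 and 5 give a normal form of the likelihood which is uniform in the true parameter. Section 6 proves the gaussian inequality, and Section 7 proves the main theorems. Sections 8 and 9 contain the discussion and the conclusion.

## 2 Generalization and Training Errors

Let $p(x|w)$, $w\in W\subset\mathbf R^d$, be a learning machine containing at least two distributions. The samples $X_1,\dots,X_n$ are independent with density $p(x|v)$, where $v\in W$ is the true parameter. Put

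$$K(v,w)=\int p(x|v)\log\frac{p(x|v)}{p(x|w)}dx,\qquad R_n(v,w)=\frac1n\sum_{i=1}^n\log\frac{p(X_i|v)}{p(X_i|w)}.$$

An *estimator* $\hat w$ is a measurable, possibly randomized, function of the samples with values in $W$. Its generalization and training errors are

$$E_g(n,v)=E[K(v,\hat w)],\qquad E_t(n,v)=E[R_n(v,\hat w)].$$

The *symmetry* holds at $w_0$ if $nE_g(n,w_0)\to\mu(w_0)$ and $nE_t(n,w_0)\to-\mu(w_0)$ for some number $\mu(w_0)$.

A *learning method* may output any probability density $\hat p$, inside or outside the machine. Its error $E_g(n,v)$ is the expected Kullback information from $p(x|v)$ to $\hat p$. Bayes predictive distributions and ensembles are learning methods.

**Definition.** The *optimal error* is
$$E^*(n)=\inf_{\hat p}\ \sup_{v\in W}E_g(n,v),$$
where the infimum is over all learning methods.

**Example.** Let $p(x|a,b)$ be the normal distribution on $\mathbf R^N$ with mean $ab$ and identity covariance, where $a\in[-1,1]$ and $b$ lies in the unit ball. At the true mean $0$, the uniform prior gives $\lambda=1/2$, whereas $\mu=N/2$. Nevertheless maximum likelihood attains $E^*(n)\sim N/(2n)$. Thus a large ratio $\mu/\lambda$ does not show that maximum likelihood is inefficient.

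We also need gaussian learning curves. Let $\theta$ have a distribution $\pi$ with finite second moment on a Euclidean space, and let $Z'$ be an independent standard normal vector. The *Bayes learning curve* of $\pi$ is

$$m_\pi(t)=E\,\big|\theta-E[\theta\mid t\theta+Z']\big|^2\qquad(t>0).$$

Here $t^2$ plays the role of the number of samples.

## 3 Main Theorems

Our conditions are the following.

**(C.1)** $W$ is a compact semianalytic set. That is, it is locally a finite union of sets defined by finitely many analytic equations and inequalities.

**(C.2)** There are a probability density $q$, an open set $\Omega\subset\mathbf C^d$ containing $W$, and a function $M(x)\ge1$ having all moments under $q$, with the following property. The ratio $f_w(x)=p(x|w)/q(x)$ extends to a function which is measurable in $x$, holomorphic in $w\in\Omega$, and real for real $w$. It satisfies
$$|f_w(x)|\le M(x)\quad(w\in\Omega),\qquad f_w(x)\ge1/M(x)\quad(w\in W).$$

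These conditions cover normal mixtures with known covariance and Boltzmann machines. They also cover tanh networks of any depth with bounded inputs and gaussian noise. Identifiability is not assumed.

Let $\|\cdot\|$ be the norm of $L^2(q)$. A finite list $\theta_1,\dots,\theta_k\in L^2(q)$ is called *tangent at* $w_0\in W$ if there are $\epsilon_j\downarrow0$ and $v_j,w_{ij}\in W$ such that

$$v_j\to w_0,\qquad\big\|(f_{w_{ij}}-f_{v_j})/\epsilon_j-\theta_i\big\|\to0\quad(1\le i\le k).$$

We make the span of the list a Euclidean space by the inner product

$$\langle\theta,\theta'\rangle=\int\frac{\theta(x)\theta'(x)}{f_{w_0}(x)}\,q(x)\,dx,\qquad|\theta|^2=\langle\theta,\theta\rangle.\tag{1}$$

This integral is finite by Theorem 5 below. Define

$$\kappa=\frac12\sup m_\pi(1),\tag{2}$$

where the supremum is over all $w_0$, all lists tangent at $w_0$, and all probability distributions $\pi$ on the list.

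**Theorem 1.** *Assume (C.1) and (C.2). Then $\kappa<\infty$ and*
$$E^*(n)=\frac\kappa n+o\Big(\frac1n\Big).$$
*For every $\epsilon>0$ there are an integer $k$, independent of $n$, and a learning method whose output is a mixture of at most $k$ densities $p(x|\hat w_i)$, such that*
$$\limsup_{n\to\infty}\ n\sup_{v\in W}E_g(n,v)\le\kappa+\epsilon.$$

**Theorem 2.** *Assume (C.1) and (C.2). Let $v_n\in W$ be any sequence, and let $\hat w$ be any estimator with $E_g(n,v_n)=O(1/n)$. Then*

$$|E_g(n,v_n)-E_t(n,v_n)|\le4\sqrt{\frac{\kappa\,E_g(n,v_n)}n}+o\Big(\frac1n\Big).\tag{3}$$

*The maximum likelihood estimator has the following properties.*

*(a) At every $w_0\in W$ the symmetry holds, with $\mu(w_0)\le4\kappa$.*

*(b) $\displaystyle\limsup_{n\to\infty}n\sup_vE_g(n,v)\le16\kappa$ and $\displaystyle\limsup_{n\to\infty}n\sup_v|E_t(n,v)|\le4\kappa$.*

**Theorem 3.** *None of the constants in Theorem 2 can be decreased.*

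**Remark.** The theorems can be localized. Replacing $W$ by $\{w\in W;\|f_w-f_{w_0}\|\le\delta\}$ preserves the conditions, and it preserves $\mu(w_0)$ by formula (12) below. Hence every learning method has worst-case error at least $(\mu(w_0)/4-o(1))/n$ in every neighborhood of $p(x|w_0)$. This includes Bayes estimation with any prior, however small its $\lambda$ is.

## 4 Resolution of Singularities

Watanabe (2005) resolves the Kullback information for one true parameter. We follow his division argument, but resolve a function of the pair $(v,w)$. From now on, $c$ and $C$ denote positive constants which depend only on the machine.

**Theorem 4** (Hironaka, 1964; see Atiyah, 1970). *Let $F\ge0$ be real analytic and not identically zero near $z\in\mathbf R^m$. There are a neighborhood $V$ of $z$ and a proper analytic map $g$ from an $m$-dimensional real analytic manifold onto $V$ with the following property. Every point of the manifold is the center of coordinates $u$ in which*
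$$F(g(u))=\beta(u)u^{2k},$$
*where $k$ is a multi-index and $\beta>0$ is analytic.*

Put $\rho(v,w)=\|f_w-f_v\|$.

**Theorem 5.** *After a null set of $x$ is removed, there are a compact set $U\subset\mathbf R^{2d}$ and functions $a_u(x)$, $u\in U$, such that*
$$\|a_u\|=1,\quad\int a_u\,q\,dx=0,\quad|a_u|\le CM,\quad|a_u-a_{u'}|\le CM|u-u'|.$$
*For all $v,w\in W$ there is $u\in U$ with $f_w-f_v=\rho(v,w)\,a_u$.*

(Proof) The function $\rho^2$ is analytic near $W\times W$. Apply Theorem 4 at every point of $W\times W$ near which it is not identically zero. By compactness and properness, finitely many coordinate cubes have images which cover all pairs in $W\times W$ with $\rho>0$. We choose the cubes small and rescale them. Then each is $[-1,1]^{2d}$, and $g(u)=(v(u),w(u))$ extends holomorphically to the polydisc of radius 3, with values in $\Omega\times\Omega$.

In one such cube write
$$D(x,u)=f_{w(u)}(x)-f_{v(u)}(x)=\sum_jc_j(x)u^j.$$
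The analytic function $\int D(x,u)c_j(x)q(x)dx$ is $O(|u^k|)$ on the cube, so it is divisible by $u^k$. Its $j$th Taylor coefficient is $\|c_j\|^2$. Hence $c_j=0$ almost everywhere unless $j\ge k$ in every component.

It follows that $D(x,u)/u^k$ is holomorphic in $u$ for almost every $x$. By the maximum principle it is bounded by $2M(x)$ on the polydisc of radius 2. By Cauchy's estimate it is $CM(x)$-Lipschitz on the cube. Put
$$a_u(x)=\pm\frac{D(x,u)}{u^k\sqrt{\beta(u)}}.$$
Take disjoint copies of the cubes, two for each chart according to the sign. Let $U$ be the closed subset of their union on which $\int a_uq\,dx=0$. This proves the assertion for pairs with $\rho>0$. For pairs with $\rho=0$, continuity and separability give $f_v=f_w$ outside one fixed null set. (Q.E.D.)

By the same separability argument, we may assume that $a_u=a_{u'}$ everywhere whenever they agree in $L^2(q)$. Put

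$$A=\{a_u;u\in U\},\qquad\mathcal C=\{sa;\ s\ge0,\ a\in A\}.$$

The set $A$ and all bounded closed subsets of $\mathcal C$ are compact in $L^2(q)$. Tangent lists lie in $\mathcal C$. Every $\theta\in\mathcal C$ satisfies $|\theta(x)|\le C\|\theta\|M(x)$. Hence the inner product (1) is continuous on $\mathcal C\times\mathcal C$, and $|\theta|\le C\|\theta\|$.

**Theorem 6.** *If a list is tangent at $w_0$, then it satisfies the definition for every sequence $\epsilon_j\downarrow0$. If it is tangent with $v_j\equiv w_0$, this property can be kept. In particular, every positive multiple of a tangent list is tangent.*

(Proof) For $\eta>0$, consider the set of $(\epsilon,v,w_1,\dots,w_k)\in(0,1]\times W^{k+1}$ such that
$$|v-w_0|^2<\eta^2,\qquad\|f_{w_i}-f_v-\epsilon\theta_i\|^2<\eta^2\epsilon^2\quad(1\le i\le k).$$
It is a relatively compact semianalytic set, so it has finitely many connected components (Bierstone & Milman, 1988). Its projection to the $\epsilon$-axis is therefore a finite union of points and intervals. The projection accumulates at 0, so it contains an interval $(0,\epsilon_\eta)$. Letting $\eta\to0$ slowly proves the first assertion. For the second, add the equation $v=w_0$. (Q.E.D.)

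Multiplying a list by $t$ changes $m_\pi(1)$ into $t^2m_\pi(t)$. Thus every distribution $\pi$ on a tangent list satisfies

$$m_\pi(t)\le2\kappa/t^2\qquad(t>0).\tag{4}$$

## 5 Likelihood Function and Empirical Process

Let $f,f'$ be convex combinations of the functions $f_w$, and put
$$J(f,f')=\int_0^1\frac{t\,dt}{(1-t)f+tf'},\qquad\frac1{2M}\le J(f,f')\le\frac M2.$$
We have the identity

$$\log\frac{f'}f=\frac{f'-f}f-\frac{(f'-f)^2}f\,J(f,f').\tag{5}$$

Therefore the Kullback information from $fq$ to $f'q$ is

$$K(f,f')=\int(f'-f)^2J(f,f')\,q\,dx.\tag{6}$$

Cauchy's estimate gives $|f_v-f_w|\le CM|v-w|$ on $W$. Suppose that $v_n\to w_0$, and that $f,f'$ differ from $f_{v_n}$ by at most $BM/\sqrt n$ for a fixed $B$. Then $|J(f,f')-1/(2f_{w_0})|\le o(1)M^3$. So, uniformly in such $f,f'$,

$$nK(f,f')=\tfrac12\big|\sqrt n(f'-f)\big|^2+o(1),\tag{7}$$

where the norm is that of (1).

For the true parameter $v$, define the empirical process
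$$Z_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\theta(X_i)}{f_v(X_i)}\qquad(\theta\in\mathcal C).$$

**Theorem 7.** *There are random variables $S_n\ge\sup_A|Z_n|$, each of whose moments is bounded uniformly in $n$ and $v$, such that the following hold. Write $\theta=\sqrt n(f_w-f_v)$.*

*(i) $c\|\theta\|^2\le nK(v,w)\le C\|\theta\|^2$.*

*(ii) $n\{K(v,w)-R_n(v,w)\}=Z_n(\theta)+r_n(w)$, where $|r_n(w)|\le S_n\|\theta\|^2/\sqrt n$.*

*(iii) If $R_n(v,w)\le0$, then $\|\theta\|\le CS_n$.*

*(iv) If the true parameters $v_n$ converge to $w_0$, then $Z_n$ converges in law in $C(A)$ to a centered gaussian process $Z$ with covariance (1).*

We extend $Z$ to $\mathcal C$ by homogeneity.

(Proof) By the Cauchy–Schwarz inequality,
$$\int a_u^2M^{-1}q\,dx\ge\Big(\int a_u^2Mq\,dx\Big)^{-1}\ge c.$$
So (i) follows from (6).

Put $b_{u,w}=a_u^2J(f_v,f_w)/f_v$ and $\psi_n(\varphi)=n^{-1/2}\sum_i\{\varphi(X_i)-E\varphi(X_i)\}$. Define
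$$S_n=\sup_{u\in U}|\psi_n(a_u/f_v)|+\sup_{u\in U,\,w\in W}|\psi_n(b_{u,w})|.$$
Both families of functions are bounded and Lipschitz in their indices, with constants at most $C$ times a fixed power of $M$. Moreover $p(x|v)\le M(x)q(x)$. By Rosenthal's inequality, both processes are bounded and Lipschitz in every $L^s$ norm, uniformly in $n$ and $v$.

The index sets are bounded and finite dimensional. Apply the Kolmogorov chaining bound with $s$ larger than their dimension (van der Vaart & Wellner, 1996, Theorem 2.2.4). It gives the moment bounds for $S_n$ and the tightness of $u\mapsto Z_n(a_u)$ in $C(U)$. Lyapunov's central limit theorem gives the finite-dimensional limits. Since $C(A)$ is a closed subspace of $C(U)$, we obtain (iv).

Equation (5) gives (ii), with $r_n(w)=-\sqrt n\,\rho(v,w)^2\psi_n(b_{u,w})$. Finally, $\|\theta\|\le C\sqrt n$ always. If $R_n(v,w)\le0$, then (i) and (ii) give $c\|\theta\|^2\le CS_n\|\theta\|$, which is (iii). (Q.E.D.)

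For a prior $\pi$ on finitely many parameters $w_1,\dots,w_k$, let $B_n(\pi)$ be the minimum of $\sum_i\pi_iE_g(n,w_i)$ over all learning methods. The Bayes predictive distribution attains this minimum.

**Theorem 8.** *Suppose that, along a sequence $n\to\infty$, we have $v_n\to w_0$, $\sqrt n(f_{w_{in}}-f_{v_n})\to\theta_i$ for $1\le i\le k$, and $\pi_n\to\pi$. Then $nB_n(\pi_n)\to m_\pi(1)/2$.*

(Proof) Let $w_{jn}$ be the true parameter. By Theorem 7(ii), equation (7), and Lyapunov's theorem, the log-likelihood ratios $-nR_n(w_{jn},w_{in})$ converge jointly in law to
$$\langle Z',\theta_i-\theta_j\rangle-\tfrac12|\theta_i-\theta_j|^2\qquad(1\le i\le k),$$
where $Z'$ is standard normal on the span of the list. These are the log-likelihood ratios of the observation $\theta_j+Z'$. Hence the posterior weights $\alpha_i$ converge in law to the gaussian posterior weights.

By (7), $n$ times the loss of $\sum_i\alpha_ip(x|w_{in})$ equals $\frac12|\theta_j-\sum_i\alpha_i\theta_i|^2+o(1)$, uniformly in $\alpha$. This limit is bounded and continuous in $\alpha$. Taking expectations and averaging over $j$ proves the theorem. (Q.E.D.)

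## 6 Gaussian Noise and Bayes Learning Curves

The next theorem is the link between the two methods. Its left side measures how well $\theta$ fits the noise. Its right side measures how hard $\theta$ is to learn from independent data.

**Theorem 9.** *Let $\theta$ and $Z$ be random vectors in $\mathbf R^N$ with arbitrary dependence. Assume that $Z$ is standard normal and that the distribution $\pi$ of $\theta$ has finite second moment. Then*

$$E\langle\theta,Z\rangle\le\int_0^\infty m_\pi(t)\,dt.\tag{8}$$

(Proof) Let $Z'$ be standard normal and independent of $(\theta,Z)$. Put $Y_t=t\theta+Z'$. Its density $\nu_t$ is smooth and positive, and
$$-\nabla\log\nu_t(Y_t)=E[Z'\mid Y_t].$$
Let $\gamma$ be the standard normal density and $h$ the differential entropy. The identity of Guo, Shamai and Verdú (2005) states that
$$I(t):=h(\nu_t)-h(\gamma)=\int_0^ts\,m_\pi(s)\,ds.$$

Let $Q(t)$ be the maximum of $E\langle Y,G\rangle$ over all couplings of $Y\sim\nu_t$ and $G\sim\gamma$. By Brenier (1991), it is attained by $Y_t$ and $G_t=\nabla\varphi_t(Y_t)$ for a convex function $\varphi_t$. Define
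$$V(t)=\frac{Q(t)-N}t,\qquad L(t)=N-E\langle Z',G_t\rangle.$$

First we show that

$$L(t)\le I(t).\tag{9}$$

This step is the standard convexity argument for entropy (Otto & Villani, 2000; Cordero-Erausquin, 2002). By McCann (1997), $\nu_t=\gamma(\nabla\varphi_t)\det D^2\varphi_t$ almost everywhere, where $D^2$ is the Hessian in the almost-everywhere sense. Taking logarithms and using $\log x\le x-1$ gives
$$-I(t)=E\log\det D^2\varphi_t(Y_t)\le E\operatorname{tr}D^2\varphi_t(Y_t)-N.$$
The almost-everywhere Laplacian of a convex function is at most its distributional Laplacian. Integration by parts therefore gives
$$E\operatorname{tr}D^2\varphi_t(Y_t)\le-E\langle\nabla\log\nu_t(Y_t),G_t\rangle=E\langle Z',G_t\rangle.$$
The cutoff needed in this integration can be removed, because both vectors are square integrable. This proves (9).

Next, for every $s>0$, the pair $(Y_s,G_t)$ is a coupling of $\nu_s$ and $\gamma$. Since $Y_s=(s/t)Y_t+(1-s/t)Z'$,
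$$Q(s)\ge\frac stQ(t)+\Big(1-\frac st\Big)(N-L(t)).$$
Equivalently,

$$V(t)-V(s)\le\Big(\frac1s-\frac1t\Big)L(t).\tag{10}$$

For $s<t$, apply (9) and (10) to consecutive points of a partition of $[s,t]$, and let the mesh tend to zero. Since $I$ is continuous,
$$V(t)-V(s)\le\int_s^t\frac{I(r)}{r^2}dr\le\int_0^\infty\frac{I(r)}{r^2}dr=\int_0^\infty m_\pi(r)\,dr,$$
where the last equality is Fubini's theorem.

It remains to examine the two ends. The Cauchy–Schwarz inequality gives
$$Q(s)\le\sqrt{N(N+s^2E|\theta|^2)}\le N+\tfrac12s^2E|\theta|^2,$$
so $\limsup_{s\to0}V(s)\le0$. The coupling $(Y_t,Z)$ gives $Q(t)\ge tE\langle\theta,Z\rangle$, so $\liminf_{t\to\infty}V(t)\ge E\langle\theta,Z\rangle$. These two limits prove (8). (Q.E.D.)

We always have $m_\pi(t)\le E|\theta|^2$. Suppose also that $m_\pi(t)\le B/t^2$ for all $t>0$. Applying (8) to $Z$ and to $-Z$ gives

$$|E\langle\theta,Z\rangle|\le\int_0^\infty\min\{E|\theta|^2,B/t^2\}\,dt=2\sqrt{B\,E|\theta|^2}.\tag{11}$$

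**Remark.** Let $\Phi(\pi)$ be the maximum of $E\langle\theta,Z\rangle$ over all couplings. The proof also gives the reverse bound $\int_0^\infty m_\pi\,dt\le2\Phi(\pi)$, which is of the type used by Zadik (2026). Indeed, $(Y_t-G_t)/t$ is an estimator of $\theta$, so $t^2m_\pi(t)\le E|Z'-G_t|^2=2L(t)$. Now sum (10) with $s>t$ over fine partitions, and use $0\le V\le\Phi(\pi)$.

## 7 Proof of the Main Theorems

### 7.1 Proof of Theorem 1

By Theorem 6, every tangent list is realized with $\epsilon_n=1/\sqrt n$. Since $E^*(n)\ge B_n(\pi)$, Theorem 8 gives $\liminf nE^*(n)\ge\kappa$. By Theorem 7(i) and (iii), the maximum likelihood error is $O(1/n)$ uniformly in $v$. Hence $\kappa<\infty$.

For the upper bound we recall a property of finite parameter sets. Let $\pi^*$ maximize $B_n$, and let $e_i(\pi)$ be the error at $w_i$ of the Bayes predictive distribution for $\pi$. It is continuous in $\pi$, by (6) and dominated convergence. For $\pi^s=(1-s)\pi^*+s\delta_{w_i}$,
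$$B_n(\pi^*)\ge B_n(\pi^s)\ge(1-s)B_n(\pi^*)+s\,e_i(\pi^s).$$
Letting $s\downarrow0$ shows that $e_i(\pi^*)\le B_n(\pi^*)$ for every $i$.

We use the classical device of a preliminary estimator. Fix $\eta,\delta\in(0,1)$ and $B\ge1$. The method has three steps.

1. Compute the maximum likelihood estimator from the first $\lceil\eta n\rceil$ samples. Round it to a point $\tilde v$ of a finite $1/\sqrt n$-net of $(W,\rho)$.
2. Take a $\delta/\sqrt n$-net inside $\{w\in W;\rho(\tilde v,w)\le B/\sqrt n\}$. Bounded closed subsets of $\mathcal C$ are compact, so its size can be bounded by a number $k(B,\delta)$.
3. Using the remaining $n'$ samples, output the Bayes predictive distribution for a prior $\pi^*$ on this net which maximizes $B_{n'}$.

Every sequence of values of $\tilde v$ has a subsequence along which $\tilde v$, the rescaled net, and $\pi^*$ all converge. The limit of the rescaled nets is a tangent list. So Theorem 8 and (2) give
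$$\limsup_{n\to\infty}\ n'\max_{\tilde v}B_{n'}(\pi^*)\le\kappa.$$

Let $v$ be the true parameter, and condition on $\tilde v$. Suppose first that $\rho(v,\tilde v)\le B/\sqrt n$. Choose a net point $w$ with $\rho(v,w)\le\delta/\sqrt n$. By Theorem 5 and (6), every mixture $f'$ of net points satisfies
$$nK(f_v,f')\le CB^2,\qquad n|K(f_v,f')-K(f_w,f')|\le CB^2\delta.$$
By Pinsker's inequality, the laws of $n'$ samples under $v$ and $w$ differ by at most $C\delta$ in total variation. Hence $n$ times the conditional error is at most $\kappa/(1-\eta)+CB^2\delta+o(1)$.

Suppose next that $\rho(v,\tilde v)>B/\sqrt n$. Then $nK(f_v,f')\le Cn\rho(v,\tilde v)^2$. Theorem 7(iii) gives $E[n^2\rho(v,\tilde v)^4]\le C/\eta^2$, so this case contributes at most $C/(\eta B)^2$. Altogether,
$$\limsup_{n\to\infty}\ n\sup_vE_g(n,v)\le\frac\kappa{1-\eta}+CB^2\delta+\frac C{\eta^2B^2}.$$
Choose $\eta$ small, then $B$ large, and then $\delta$ small. (Q.E.D.)

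### 7.2 Proof of Theorem 2

Put $\theta_n=\sqrt n(f_{\hat w}-f_{v_n})$. By Theorem 7(i), $E\|\theta_n\|^2$ is bounded. Hence $\theta_n$ is tight in $\mathcal C$. It suffices to prove (3) along subsequences on which
$$v_n\to w_0,\qquad nE_g(n,v_n)\to G,\qquad(\theta_n,Z_n)\to(\theta,Z)\ \text{ in law in }\mathcal C\times C(A).$$

Since $\|\theta_n\|\le C\sqrt n$, the remainder in Theorem 7(ii) satisfies
$$E|r_n(\hat w)|\le n^{-1/4}E\|\theta_n\|^2+C\sqrt n\,E[S_n;\ S_n>n^{1/4}]\to0.$$
Also $|Z_n(\theta_n)|\le S_n\|\theta_n\|$, which is bounded in $L^{3/2}$. Therefore
$$n(E_g-E_t)\to\Delta:=E[Z(\theta)].$$
By (7), $nK(v_n,\hat w)$ converges in law to $|\theta|^2/2$. Fatou's lemma gives $E|\theta|^2\le2G$.

Let $\Sigma$ be the support of the law of $\theta$, together with the point 0. Every neighborhood of a point of $\Sigma$ meets $\{\sqrt n(f_w-f_{v_n});w\in W\}$ for all large $n$ in the subsequence. So every finite subset of $\Sigma$ is tangent at $w_0$.

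Take a dense sequence in $\Sigma$ which begins with 0. Let $\theta^{(j)}$ be the nearest point to $\theta$, in the norm $\|\cdot\|$, among its first $j$ terms. On these $j$ points, the process $Z$ is the inner product with a standard normal vector in their span. Hence (4) and (11) give
$$|E[Z(\theta^{(j)})]|\le2\sqrt{2\kappa\,E|\theta^{(j)}|^2}.$$
We have $\theta^{(j)}\to\theta$ and $\|\theta^{(j)}\|\le2\|\theta\|$. Dominated convergence yields $|\Delta|\le4\sqrt{\kappa G}$, which proves (3).

Now let $\hat w$ be the maximum likelihood estimator. By Theorem 7(iii), all moments of $\|\theta_n\|$ are bounded, so the preceding argument applies to every sequence $v_n$. Since $E_t\le0$, we have $G\le\Delta\le4\sqrt{\kappa G}$. It follows that
$$G\le16\kappa,\qquad0\le\Delta-G\le4\sqrt{\kappa G}-G\le4\kappa.$$
Choosing $v_n$ which nearly attain the suprema proves (b).

The symmetry in (a) is due to Watanabe (2005). We verify it under our conditions. Take $v_n\equiv w_0$, and let $T$ be the set of all limits of $(f_{w_j}-f_{w_0})/\epsilon_j$ with $\epsilon_j\downarrow0$. It is a closed cone which contains $\theta$ almost surely. By Theorem 6, each $\theta'\in T$ is the limit of $\sqrt n(f_{w_n'}-f_{w_0})$ for some $w'_n\in W$.

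Pass to the limit in $R_n(w_0,\hat w)\le R_n(w_0,w_n')$ for a countable dense set of $\theta'$. By Theorem 7(ii) and (7), $\theta$ almost surely maximizes $Z(\theta')-|\theta'|^2/2$ over $T$. Since $T$ is a cone, this implies
$$Z(\theta)=|\theta|^2,\qquad|\theta|=\sup_{\theta'\in T,\,|\theta'|\le1}Z(\theta').$$
By uniform integrability, $G=\mu(w_0)$ and $\Delta=2\mu(w_0)$, where

$$\mu(w_0)=\frac12E\Big[\Big(\sup_{\theta'\in T,\,|\theta'|\le1}Z(\theta')\Big)^2\Big].\tag{12}$$

This value does not depend on the subsequence, so the symmetry holds. Inequality (3) now reads $2\mu\le4\sqrt{\kappa\mu}$, which gives $\mu\le4\kappa$. (Q.E.D.)

### 7.3 Proof of Theorem 3

The extremal machines have many levels with geometrically decreasing weights. Similar structures appear in the generalized random energy model (Derrida, 1985) and in sparse superposition codes (Joseph & Barron, 2014).

Fix $r\in(0,1)$ and integers $H,J\ge2$. Let $e_1,\dots,e_J$ be the standard basis of $\mathbf R^J$, and put
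$$\Xi=\{(re_{j_1},r^2e_{j_2},\dots,r^He_{j_H});\ 1\le j_1,\dots,j_H\le J\}\subset\mathbf R^{HJ}.$$
For $\Lambda\ge0$, let $p(x|w)$ be the normal distribution with identity covariance and mean in
$$W=\{a(\Lambda,\xi);\ |a|\le1,\ \xi\in\Xi\cup\{0\}\}\subset\mathbf R^{1+HJ}.$$
This machine satisfies (C.1) and (C.2). Write
$$s_1=\sum_{l=1}^Hr^l,\qquad s_2=\sum_{l=1}^Hr^{2l},\qquad\tau=\sqrt{2\log J}.$$
In this proof, $o(1)$ refers to $J\to\infty$ with $r$ and $H$ fixed.

The statistic $Y=n^{-1/2}\sum_iX_i$ equals $\sqrt n\,v+Z$, with $Z$ standard normal. The maximum of $J$ independent standard normal variables, divided by $\tau$, tends to 1 in $L^1$. Hence

$$\max_{\xi\in\Xi}\langle(0,\xi),Z\rangle\big/(\tau s_1)\to1\quad\text{in }L^1.\tag{13}$$

First we bound $\kappa$ by hard thresholding (Donoho & Johnstone, 1994). Estimate $\sqrt n\,v$ by keeping the first coordinate of $Y$, and replacing each other coordinate by 0 if its absolute value is at most $\tau$. The first coordinate contributes 1 to the mean squared error. The other coordinates with mean zero contribute at most $HJ\,E[Z_1^2;|Z_1|>\tau]=O(\tau)$.

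There remain at most $H$ coordinates, with means $br^l$ for some real $b$. Let $\zeta$ be the largest absolute value of their noises. Those which are kept contribute at most $H$ in expectation. One which is replaced by 0 satisfies $|b|r^l\le\tau+\zeta$. By the geometric series, the squared errors of these coordinates sum to at most $(\tau+\zeta)^2/(1-r^2)$. Theorem 1 now gives, uniformly in $\Lambda$,

$$2\kappa\le(1+o(1))\frac{\tau^2}{1-r^2}.\tag{14}$$

Next take $\Lambda=0$ and the true parameter 0. As $n\to\infty$, $\sqrt n\,\hat w$ converges in law to the projection of $Z$ onto the union of the lines $\mathbf R(0,\xi)$. By (13) and Jensen's inequality,
$$2\mu(0)=E\max_{\xi\in\Xi}\frac{\langle(0,\xi),Z\rangle^2}{s_2}\ge(1-o(1))\frac{\tau^2s_1^2}{s_2}.$$
Together with (14), this gives
$$\frac{\mu(0)}\kappa\ge(1-o(1))\,\Gamma,\qquad\Gamma=\frac{(1-r^2)s_1^2}{s_2}=(1+r)^2\,\frac{1-r^H}{1+r^H}.$$
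Letting $H\to\infty$ and then $r\to1$ makes $\Gamma$ tend to 4. So the constant in (a) is optimal. By the symmetry, the same example shows that the constants in (3) and in the training error bound are optimal.

Finally, fix $\epsilon\in(0,1)$ and put $b=(2-\epsilon)\tau s_1/s_2$. Take $\Lambda>0$ and the true parameters $v_n=(b\Lambda,0)/\sqrt n$. As $n\to\infty$, $\sqrt n(\hat w-v_n)$ converges in law to the projection of $Z$ onto the union of the lines
$$(0,b\xi)+\mathbf R(\Lambda,\xi),\qquad\xi\in\Xi\cup\{0\}.$$
As $\Lambda\to\infty$, these lines become parallel to the first axis. In that limit the nearest line has $\xi\ne0$ whenever
$$2\max_{\xi\in\Xi}\langle(0,\xi),Z\rangle>bs_2,$$
and then the squared error is at least $b^2s_2$. By (13), this event has probability $1-o(1)$. Fatou's lemma and (14) show that, for $\Lambda$ large enough depending on $J$,
$$\liminf_{n\to\infty}\frac{nE_g(n,v_n)}\kappa\ge(1-o(1))(2-\epsilon)^2\,\Gamma.$$
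The right side can be made arbitrarily close to 16. (Q.E.D.)

**Remark.** These machines can also be parameterized by a disjoint union of closed intervals, one for each segment of $W$. They then satisfy the conditions of Watanabe (2005) as well.

## 8 Discussion

### 8.1 Noncompact Case

For gaussian regression, the same constants hold at every sample size, without compactness or analyticity.

**Theorem 10.** *Let $\Theta\subset\mathbf R^n$ be any closed cone, and observe $Y=\theta_0+Z$ with $\theta_0\in\Theta$ and $Z$ standard normal. Let $B$ be the minimax mean squared error over $\Theta$. The least squares estimator has mean squared error at most $16B$ for every $\theta_0$, and at most $4B$ at $\theta_0=0$.*

(Proof) Let $\theta$ be the least squares estimator minus $\theta_0$, and let $\pi$ be its law. Then $|\theta|^2\le2\langle\theta,Z\rangle$. The curve $m_\pi$ is unchanged by translating $\pi$, and $t\Theta=\Theta$. Hence $t^2m_\pi(t)\le B$. By (11), $E|\theta|^2\le4\sqrt{B\,E|\theta|^2}$, which is the first bound. If $\theta_0=0$, then $|\theta|^2=\langle\theta,Z\rangle$, which gives the second. (Q.E.D.)

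For any network with an unrestricted linear output layer, the closure of the set of output vectors at $n$ fixed inputs is such a cone. The depth, the activation function and the size of the weights are arbitrary. Here the error is measured at the training inputs. The theorem makes no claim about new inputs.

### 8.2 Learning Coefficients

Bayes learning curves determine $\mu$ up to a universal factor. By (12) and the Cauchy–Schwarz inequality, $\sqrt{2\mu(w_0)}$ is the supremum of $\Phi(\pi)$ over finitely supported $\pi$ on $T$ with $E|\theta|^2\le1$. Theorem 9 and the remark after it give, with the same range of $\pi$,
$$\sqrt{2\mu(w_0)}\ \le\ \sup_\pi\int_0^\infty m_\pi(t)\,dt\ \le\ 2\sqrt{2\mu(w_0)}.$$

In contrast, no universal factor relates $\mu$ to the coefficient $\lambda$ of a fixed prior. The example in Section 2 shows that $\mu/\lambda$ is unbounded. Normal mixtures show that $\lambda/\mu$ is unbounded too.

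To see this, take $H$ components with variance 1, weights $a_h$ and means $b_h\in[-1,1]$. Let the true distribution $q$ be standard normal. In the orthonormal Hermite basis, $f_w-1$ has coordinates $M_k/\sqrt{k!}$, where $M_k=\sum_ha_hb_h^k$. Since $|M_k|\le M_2$ for $k\ge2$, the supremum in (12) is at most
$$|Z_1|+\sqrt2\sum_{k\ge2}|Z_k|/\sqrt{k!}$$
for independent standard normal $Z_k$. So $\mu$ is bounded independently of $H$.

On the other hand, $K\ge cM_2^2$. The uniform prior therefore gives the set $\{K\le\epsilon\}$ mass at most $C\epsilon^{H/4}\int\prod_ha_h^{-1/2}da$, and this integral is finite. Since $\lambda$ is the exponent of this mass, $\lambda\ge H/4$.

### 8.3 Construction of Learning Algorithms

Inequality (3) does not depend on how the estimator is computed. It applies to the maximum a posteriori method, early stopping, and sampling from the a posteriori distribution, whenever their errors have order $1/n$.

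The method of Section 7.1 uses maximum likelihood to locate the true distribution, and a finite Bayes mixture to predict. We have not studied its computational cost. The machines in Theorem 3 are specially constructed, and the exact ratio $\mu/\kappa$ for a given architecture is a separate problem.

## 9 Conclusion

Every analytic learning machine satisfying (C.1) and (C.2) has an optimal coefficient $\kappa$, and finite sets of estimators with Bayes weights approach it. The generalization and training errors of all estimators with error of order $1/n$ obey one inequality, in which the machine enters only through $\kappa$. As a result, the maximum likelihood coefficient is at most $4\kappa$ at each true distribution and at most $16\kappa$ uniformly. Both bounds are sharp.
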